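# The Price of Synchrony at Strong Coupling: Explosive Resonances in Lossy Networks of Identical Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bamieh and Gayme showed that, in the linearized swing equations, the resistive loss incurred in keeping identical generators synchronized depends on neither the topology nor the strength of the network. We compute this price in the nonlinear equations, with the losses acting on the generators, for unloaded networks with constant voltages and a common resistance-to-reactance ratio. The network is fixed, and all admittances are multiplied by a factor that tends to infinity. The averaged dynamics are then the gradient flow of an explicit cubic polynomial. This yields the limiting price of every frequency disturbance on every such network, and the exact limit of the least disturbance energy that prevents resynchronization. Under white noise, the expected loss over a finite horizon tends to the linear value if the Laplacian has no three-mode resonance, and to infinity otherwise. Resonant networks, which include almost all trees with identical lines, have a stability margin that stays bounded as the lines are strengthened. In steady state the linear formula fails on every topology with at least three generators, for almost all admittances. However weak the noise, the loss is asymptotic to twice the total line conductance.

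## I. Introduction

Generation is moving into networks with many machines and with lines whose resistance is not negligible. Generators keep each other in step by exchanging power, and part of this power is dissipated in the lines. Bamieh and Gayme [1] called this loss the price of synchrony. For $N$ identical generators they found that it is proportional to $N-1$ and independent of how the generators are connected. This suggests that reinforcing a network improves coherence and stability at no extra cost in losses.

The calculation has been extended to unequal lines and machines [2], [3], to voltage dynamics [4] and to integral control [5]. These works use linearized dynamics. The loss is quadratic in the angles, so it is measured as an output and does not act on the generators.

Nonlinear networks with losses have mainly been studied for their stability. They have no general energy function [6]. There are sufficient conditions for synchronization in the overdamped regime [7], computational certificates [8], and bifurcation results [9]. Hellmann et al. [10] showed numerically that losses create desynchronized states that stronger coupling need not remove; see also [11].

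Here we determine what becomes of the price of synchrony when the losses are kept in the nonlinear dynamics. We multiply all admittances by $k$ and let $k\to\infty$. This appears to be the best case for linearization, since a frequency disturbance initially produces angle differences of order $k^{-1/2}$. By the result of [1], however, the loss does not shrink with these angles, and it must be supplied by the rotors. We show that, on average, it acts on each generator as a braking force proportional to the square of its frequency deviation. Such a force opposes positive deviations and reinforces negative ones.

The outcome depends on whether the network is *resonant*, meaning that it has three overlapping Laplacian modes with $\sqrt{\lambda_l}+\sqrt{\lambda_m}=\sqrt{\lambda_n}$. For unloaded networks of identical generators with a common ratio $r/x>0$, we prove the following as $k\to\infty$.

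1. The price of every frequency disturbance has a limit, possibly infinite, that is given by a gradient flow. The stability margin also has an explicit limit, which is finite exactly for resonant networks (Theorem 1). Without losses the margin grows at least linearly in $k$.
2. Under white noise, the linear theory gives the correct expected loss over a finite horizon if and only if the network is nonresonant. Otherwise the expected loss diverges (Theorem 2).
3. If adjacent generators have different total line admittances, the steady-state loss is asymptotic to twice the total conductance, at every positive noise level (Theorem 3).

Several ingredients are known. Quadratic modal interactions in power systems are studied with normal forms [12]. Resonances in which three modes grow together occur in plasma physics [13] and in the stability theory of non-Hamiltonian equilibria [14]. We use standard averaging [15] and a discrete version of the null-form identity for wave equations [16]. The new point is that resistive losses make *every* three-mode resonance explosive, on every graph, through a single cubic potential. For Theorem 3, the preference of weak noise for a running state is known for one underdamped pendulum [17, Ch. 11], and the shift of running frequencies by losses appears in [10]. Our proof compares entrance and exit costs in the manner of [18].

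Section II gives the model and Section III the main results. Section IV treats stars, trees and long lines, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Formulation

Consider a connected simple graph on $N\ge2$ buses. Each bus has a generator with inertia $M>0$, damping $\beta>0$, unit voltage magnitude and angle $\theta_i$. Line $e=ij$ has susceptance $b_e>0$ and conductance $g_e=\alpha b_e$, where $\alpha=r/x>0$. Write $\theta_e=\theta_{ij}=\theta_i-\theta_j$. The swing equations are

$$
M\ddot\theta_i+\beta\dot\theta_i=-\sum_{j\sim i}\big[b_{ij}\sin\theta_{ij}+g_{ij}(1-\cos\theta_{ij})\big]+\sigma \mathrm w_i, \tag{1}
$$

where the $\mathrm w_i$ are independent unit white noises. The exact resistive loss is

$$
P_{\rm loss}=\sum_{e=ij} g_e\big|e^{\mathbf j\theta_i}-e^{\mathbf j\theta_j}\big|^2=2\alpha U,\qquad U=\sum_eU_e,\quad U_e=b_e(1-\cos\theta_e).
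$$

The parameters define a frequency and an energy that do not involve the line strengths:

$$
\omega_c=\frac{\beta}{\alpha M},\qquad E_c=M\omega_c^2=\frac{\beta^2}{\alpha^2M}.
$$

Let $X\subset\mathbb R^N$ be the vectors with zero sum, $\Pi$ the orthogonal projection onto $X$, and $|\cdot|$ the Euclidean norm. We consider the two kinds of disturbance used in [1].

*Transient events.* A *kick* $u\in X$ is the initial condition $\theta(0)=0$, $\dot\theta(0)=\omega_cu$, with $\sigma=0$. A common frequency offset does not affect angle differences, so a general $u\in\mathbb R^N$ is replaced by $\Pi u$. The energy and the price of the kick are

$$
E=\tfrac12E_c|u|^2,\qquad J=\int_0^\infty P_{\rm loss}\,dt .
$$

The network *resynchronizes* if all frequency differences tend to zero and all angle differences tend to zero modulo $2\pi$. The stability margin $E_{\rm crit}$ is the infimum of the energies of the kicks after which it does not.

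*Persistent disturbances.* Here $\sigma>0$, and we measure the expected loss, either over a finite horizon or in steady state.

The modal calculation of [1] gives, for these two scenarios,

$$
J_{\rm lin}=\frac{\alpha M}{\beta}E,\qquad P_{\rm lin}=\frac{\alpha\sigma^2}{2\beta}(N-1). \tag{2}
$$

*Remark 1.* The factor $1/2$ in $P_{\rm lin}$ appears in the derivation in [1], although the boxed formula there omits it.

*Remark 2.* The *strong coupling limit* means $b_e=ka_e$ and $k\to\infty$, with the graph, the weights $a_e>0$ and $M,\beta,\alpha$ fixed. We write $L$ for the Laplacian with weights $a_e$. Constants denoted by $K$ are independent of $k$ and may change from line to line.

## III. System Performance

We first show that $J_{\rm lin}$ is accurate on every network for kicks whose energy is small compared with $E_c$ and with the weakest line. We then compute the price at energies comparable to $E_c$, and finally turn to noise.

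### Small Disturbances

**Proposition 1.** *Let $b_{\min}=\min_e b_e$. After any nonzero kick with $E/E_c+E/(2b_{\min})<1$, the network resynchronizes, and*

$$
\frac1{1+\sqrt{E/E_c}}\le\frac{J}{J_{\rm lin}}\le\frac1{\sqrt{1-E/(2b_{\min})}-\sqrt{E/E_c}} .
$$

*Proof.* We use an energy function with cross terms, of the classical type in [19]. Put $p=\Pi(M\dot\theta+\beta\theta)$ and $V=|p|^2/(2M)+U$, so that $V(0)=E$. By (1), $\dot p=-\nabla U-\alpha\Pi\ell$, where $\ell_i=\sum_{e\ni i}U_e$. Hence

$$
\dot V=-\frac\beta M\sum_{e=ij}U_e\Big[\theta_e\cot\frac{\theta_e}2+\frac\alpha\beta(p_i+p_j)\Big]. \tag{3}
$$

As long as $V<2b_{\min}$, continuity gives $|\theta_e|<\pi$, and

$$
2\ge\theta_e\cot\frac{\theta_e}2\ge2\cos\frac{\theta_e}2\ge2\sqrt{1-\frac V{2b_{\min}}},\qquad \frac\alpha\beta|p_i+p_j|\le2\sqrt{\frac V{E_c}} .
$$

The brackets in (3) are therefore positive whenever $V/E_c+V/(2b_{\min})<1$. It follows that $V\le E$ for all time, and LaSalle's principle gives $V\to0$. Integrating (3) and using $J=2\alpha\int U\,dt$ proves the bounds. ∎

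In particular,

$$
E_{\rm crit}\ge\Big(\frac1{E_c}+\frac1{2b_{\min}}\Big)^{-1}. \tag{4}
$$

Without conductances the same proof gives $E_{\rm crit}\ge2b_{\min}$.

### Strong Coupling Calculation

Measure time in units of $M/\beta$, and set

$$
\varepsilon=\frac{\beta}{\sqrt{Mk}},\qquad q=\frac\alpha\varepsilon\Pi\theta .
$$

Let $v\in X$ be the frequency deviations from the mean, in units of $\omega_c$. For $\sigma=0$, Taylor expansion of (1) gives

$$
\dot q=\frac v\varepsilon,\qquad \dot v=-\frac{Lq}\varepsilon-v-\frac12\Pi\Gamma(q)+\mathcal R,\qquad \Gamma_i(q)=\sum_ja_{ij}(q_i-q_j)^2, \tag{5}
$$

with $|\mathcal R|\le K\varepsilon|q|^3$. The loss term $\Gamma$ is of the same order as the damping.

Let $\phi_2,\dots,\phi_N$ be a real orthonormal eigenbasis of $L$ in $X$, with eigenvalues $\lambda_n=s_n^2$ in increasing order and $s_n>0$. Put $\Omega=L^{1/2}$ on $X$, and

$$
z=v+\mathbf j\Omega q=\sum_n z_n\phi_n .
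$$

We regard $X+\mathbf jX$ as a real Euclidean space with inner product $\operatorname{Re}z^*\zeta$. Then (5) becomes

$$
\dot z=\frac{\mathbf j\Omega z}\varepsilon+F(z)+\mathcal R,\qquad F(z)=-v-\tfrac12\Pi\Gamma(q). \tag{6}
$$

The free wave with initial state $z$ is

$$
v_z(\tau)=\operatorname{Re}e^{\mathbf j\Omega\tau}z,\qquad q_z(\tau)=\Omega^{-1}\operatorname{Im}e^{\mathbf j\Omega\tau}z .
$$

Write $\langle\cdot\rangle$ for the mean over $\tau\in\mathbb R$ of a trigonometric polynomial, and define

$$
C(z)=\Big\langle\sum_iv_{z,i}(\tau)^3\Big\rangle,\qquad \Phi(z)=\frac14|z|^2+\frac13C(z). \tag{7}
$$

**Lemma 1.** *The averaged vector field is a gradient:*

$$
\big\langle e^{-\mathbf j\Omega\tau}F(e^{\mathbf j\Omega\tau}z)\big\rangle=-\nabla\Phi(z).
$$

*Proof.* With products of vectors taken entrywise, $\Gamma(q)=2q\,Lq-L(q^2)$. A free wave satisfies $q_z'=v_z$ and $q_z''=-Lq_z$, so

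$$
\Gamma(q_z)=2v_z^2-(\partial_\tau^2+L)(q_z^2).
$$

Pair this with another free wave $v_\zeta$ and average. The last term vanishes after integration by parts, because $(\partial_\tau^2+L)v_\zeta=0$. The inner product of the averaged field with $\zeta$ is therefore

$$
\big\langle F(e^{\mathbf j\Omega\tau}z)\cdot v_\zeta\big\rangle=-\langle v_z\cdot v_\zeta\rangle-\langle v_z^2\cdot v_\zeta\rangle=-\tfrac12\operatorname{Re}z^*\zeta-\tfrac13DC(z)\zeta .\qquad∎
$$

Expanding the cube in (7) gives

$$
C(z)=\frac34\sum_{(l,m,n):\ s_l+s_m=s_n}c_{lmn}\operatorname{Re}(z_lz_m\bar z_n),\qquad c_{lmn}=\sum_i\phi_{l,i}\phi_{m,i}\phi_{n,i}. \tag{8}
$$

We call the network *resonant* if some triple, possibly with $l=m$, has $s_l+s_m=s_n$ and $c_{lmn}\ne0$. Define

$$
\mu=2\max\{|C(u)|:\ u\in X,\ |u|=1\}.
$$

Distinct pairs $(\{l,m\},n)$ give distinct monomials in (8), also for real $z$, since $n$ is the index with the largest frequency. So the network is resonant exactly when $\mu>0$, and this does not depend on the eigenbasis.

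**Lemma 2.** *There is a polynomial map $h$, with terms of degrees one and two, with the following property. For every radius $R$ and all small $\varepsilon$, the curve $y=e^{-\mathbf j\Omega t/\varepsilon}(z-\varepsilon h(z))$ satisfies*

$$
|\dot y+\nabla\Phi(y)|\le K_R\,\varepsilon|y| \tag{9}
$$

*along every solution of (6), as long as $|z|\le R$.*

*Proof.* By Lemma 1, $e^{-\mathbf j\Omega\tau}F(e^{\mathbf j\Omega\tau}z)+\nabla\Phi(z)$ is a trigonometric polynomial in $\tau$ with zero mean. Let $h(z)$ be the value at $\tau=0$ of its zero-mean antiderivative. The value at $\tau$ is then $e^{-\mathbf j\Omega\tau}h(e^{\mathbf j\Omega\tau}z)$. Differentiating gives

$$
Dh(z)\,\mathbf j\Omega z-\mathbf j\Omega h(z)=F(z)+\nabla\Phi(z).
$$

Thus $\tilde z=z-\varepsilon h(z)$ satisfies

$$
\dot{\tilde z}=\frac{\mathbf j\Omega\tilde z}\varepsilon-\nabla\Phi(z)+\mathcal R-\varepsilon Dh(z)(F+\mathcal R). \tag{10}
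$$

On a fixed ball, the last two terms and $\nabla\Phi(z)-\nabla\Phi(\tilde z)$ are $O(\varepsilon|\tilde z|)$. Since $\Phi$ is invariant under $e^{\mathbf j\Omega\tau}$, (9) follows. ∎

It remains to express the loss in these variables. Put $\mathcal L=4U/E_c$. Then

$$
P_{\rm loss}=\tfrac12\alpha E_c\mathcal L,\qquad \frac J{J_{\rm lin}}=\frac1{|u|^2}\int_0^\infty\mathcal L\,dt,\qquad 0\le\mathcal L\le\min\{2|z|^2,K\varepsilon^{-2}\}. \tag{11}
$$

On bounded sets, $\mathcal L=|z|^2-\operatorname{Re}\sum_nz_n^2+O(\varepsilon^2)$. By the Riemann–Lebesgue lemma,

$$
e^{-\mathbf j\Omega t/\varepsilon}z(t)\to Y(t)\ \text{uniformly on }[0,t_1]\quad\Longrightarrow\quad\int_0^{t_1}\mathcal L\,dt\to\int_0^{t_1}|Y|^2dt. \tag{12}
$$

### The Price of a Transient Event

**Theorem 1.** *For every network of Section II, the following hold in the strong coupling limit.*

*(a) Given a kick $u\neq0$, let $Y$ solve $\dot Y=-\nabla\Phi(Y)$, $Y(0)=u$, on its maximal interval $[0,t_*)$. Then*

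$$
\boxed{\ \lim_{k\to\infty}\frac J{J_{\rm lin}}=\frac1{|u|^2}\int_0^{t_*}|Y(t)|^2dt\ } \tag{13}
$$

*The limit is finite exactly when $t_*=\infty$ and $Y(t)\to0$. For a nonresonant network it equals $1$. For a resonant network it is finite when $|u|<1/\mu$, and infinite on an open set of kicks at distance $1/\mu$ from the origin.*

*(b) With the convention $1/0=\infty$,*

$$
\boxed{\ \lim_{k\to\infty}E_{\rm crit}=\frac{\beta^2}{2\alpha^2M\mu^2}\ } \tag{14}
$$

*Proof. Step 1: the limiting flow.* Since $C(\bar z)=C(z)$, the real space $X$ is invariant. On it,

$$
\frac d{dt}|Y|^2=-|Y|^2-2C(Y)\le-|Y|^2(1-\mu|Y|).
$$

Hence $Y\to0$ uniformly over $|u|\le\rho$, for each $\rho<1/\mu$. If $\mu=0$, then $Y=e^{-t/2}u$.

If $\mu>0$, choose a unit vector $u_*\in X$ with $C(u_*)=-\mu/2$. It minimizes $C$ on the unit sphere of $X$, so $\nabla C(u_*)=-\frac32\mu u_*$. The ray $Y=\rho u_*$ is invariant, with

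$$
\dot\rho=\tfrac12\rho(\mu\rho-1).
$$

Solutions starting at $\rho>1/\mu$ blow up and enter $\{\Phi<0\}$. The set of all kicks whose solutions enter $\{\Phi<0\}$ is open. None of these solutions tends to zero, because $\Phi$ decreases.

*Step 2: a trapping ball.* Choose $\rho_0\in(0,1)$ such that $|C(y)|\le|y|^2/8$ for $|y|\le\rho_0$. By (9), for small $\varepsilon$,

$$
\frac d{dt}|y|^2\le-\frac12|y|^2\qquad\text{when }|y|\le\rho_0. \tag{15}
$$

A solution that enters this ball therefore resynchronizes.

*Step 3: the price.* For $t_1<t_*$, Lemma 2 and Gronwall's inequality give the hypothesis of (12).

Suppose $Y\to0$, and take $t_1$ with $|Y(t_1)|<\rho_0/2$. By (11) and (15), $\int_{t_1}^\infty\mathcal L\,dt\le K|y(t_1)|^2$ for small $\varepsilon$. Letting $\varepsilon\to0$ and then $t_1\to\infty$ proves (13).

Otherwise $\int_0^{t_*}|Y|^2dt=\infty$. If $t_*=\infty$, this holds because $|Y|\ge\rho_0$. If $t_*<\infty$, it holds because $d|Y|/dt\le K|Y|^2$ and $Y$ is unbounded. Now (12) and $\mathcal L\ge0$ give $J\to\infty$. With Step 1, this proves (a).

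*Step 4: lower bound on the margin.* Fix $\rho<1/\mu$. All limiting solutions with $|u|\le\rho$ satisfy $|Y(t_1)|<\rho_0/2$ at a common time $t_1$. The Gronwall estimate is uniform over these kicks, so all of them resynchronize for small $\varepsilon$. Hence $\liminf E_{\rm crit}\ge E_c\rho^2/2$.

*Step 5: upper bound on the margin.* A solution that becomes large could later return to synchrony, so blow-up of $Y$ is not enough. We use a shooting argument.

Let $\mu>0$, fix $\rho>1/\mu$, and consider the kicks $su_*$ with $0\le s\le\rho$. By Sard's theorem, $\Phi$ has a regular value $\Phi_1$ above its maximum on this segment. Choose $R>\rho+1$ with $R^2/4-3\Phi_1\ge1$, and apply Lemma 2 with radius $R+1$.

For small $\varepsilon$, (9) makes $\Phi(y)$ strictly decreasing on the compact set $\{\Phi=\Phi_1,\ |y|\le R\}$. So $\Phi(y)<\Phi_1$ up to and including the first time that $|y|=R$. At that time, homogeneity gives

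$$
\frac12\frac d{dt}|y|^2=\frac{R^2}4-3\Phi(y)+O(\varepsilon)>0. \tag{16}
$$

Let $S_0$ be the set of $s$ for which $|y|$ falls below $\rho_0$ before reaching $R$. Let $S_1$ be the set for which $|y|$ reaches $R$. Both sets are open in $[0,\rho]$, by continuous dependence and (16). They are disjoint by (15). Moreover $0\in S_0$, and $\rho\in S_1$ for small $\varepsilon$ by Step 1.

Since an interval is connected, some $s$ belongs to neither set. Its solution satisfies $\rho_0\le|y|<R$ for all time. Its angle differences remain $O(\varepsilon)$ and $z$ does not tend to zero, so it does not resynchronize. Thus $\limsup E_{\rm crit}\le E_c\rho^2/2$. Letting $\rho\to1/\mu$ in Steps 4 and 5 proves (14). ∎

The solution found in Step 5 oscillates forever, although all its angle differences are $O(k^{-1/2})$. In a resonant network, then, no fixed bound on the angle differences guarantees a return to synchrony.

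### The Price of Persistent Disturbances

The next two statements are in physical time. Their proofs are in the Appendix.

**Theorem 2 (finite horizon).** *Fix any $\sigma>0$ and $T>0$, and start (1) from $\theta=\dot\theta=0$. Then*

$$
\lim_{k\to\infty}\mathbb E\int_0^TP_{\rm loss}\,dt=
\begin{cases}
P_{\rm lin}\displaystyle\int_0^T\big(1-e^{-\beta t/M}\big)dt&\text{if the network is nonresonant},\\[2mm]
\infty&\text{if it is resonant}.
\end{cases}
$$

In the resonant case the divergence comes from an event whose probability stays bounded away from zero as $k\to\infty$. That probability may be small when the noise is weak.

**Theorem 3 (steady state).** *Suppose that the weighted degrees $d_i=\sum_ja_{ij}$ satisfy $d_i\neq d_j$ on every line $ij$, and fix $\sigma_0>0$. Under any stationary distribution of (1), with angles taken modulo $2\pi$,*

$$
\boxed{\ \mathbb E\,P_{\rm loss}=(2+o(1))\sum_eg_e\ }\qquad(k\to\infty), \tag{17}
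$$

*uniformly in $0<\sigma\le\sigma_0$. Moreover, $\beta\dot\theta_i/\sum_jg_{ij}\to-1$ in probability for every $i$.*

For a connected graph with $N\ge3$, each difference $d_i-d_j$ along a line is a nonzero linear function of the weights. The hypothesis therefore holds for almost all weights on every such topology.

In the steady state of Theorem 3, every generator slips relative to each of its neighbors. If the network is also nonresonant, the limits of strong coupling and long time do not commute. Taking $k\to\infty$ first gives the loss rate $P_{\rm lin}$, while passing to steady state first gives (17).

## IV. Examples

The examples are analytic, and $a_e=1$ throughout. For scale, the values of $M$, $\beta$ and $\alpha$ used in [1] give $\omega_c=3.75$ rad/s. With the same generators and $r/x=1$, one has $\omega_c=0.5$ rad/s.

**Complete graphs.** Resonance is impossible when $\lambda_N<4\lambda_2$. Complete graphs are therefore nonresonant, and the linear predictions hold in Theorems 1 and 2.

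**A star with four generators.** List the hub first. The eigenvalue $4$ has eigenvector $\phi=(3,-1,-1,-1)/\sqrt{12}$. The eigenvalue $1$ has as eigenvectors the zero-sum vectors $w$ supported on the leaves. By (8),

$$
C(w+t\phi)=-\frac{3}{4\sqrt{12}}\,t|w|^2 .
$$

The maximum of $t|w|^2$ on the unit sphere is $2/(3\sqrt3)$. Hence $\mu=1/6$ and $E_{\rm crit}\to18E_c$. A critical kick is $u=(3,3,-3,-3)$, which amounts to slowing two leaves by $6\omega_c$. This example also shows that the term $1/E_c$ in (4) is necessary, up to a constant factor.

**Radial networks.** Suppose that three pendant paths, each with four generators, are attached to one bus. The rest of the network is arbitrary. For $t\in\{\pi/9,5\pi/9,7\pi/9\}$, assign to the generators at distance $j$ along the three paths the values

$$
\frac{(2,-1,-1)}{\sqrt6}\cdot\frac23\sin jt,\qquad j=1,\dots,4,
$$

and assign zero elsewhere. The flows cancel at the common bus, and $\sin5t=\sin4t$. These vectors are therefore orthonormal eigenvectors of $L$, with frequencies $2\sin(t/2)$.

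Their only resonance is $\sin10^\circ+\sin50^\circ=\sin70^\circ$, and their overlap is

$$
\frac1{\sqrt6}\cdot\frac8{27}\sum_{j=1}^4\sin\frac{j\pi}9\sin\frac{5j\pi}9\sin\frac{7j\pi}9=\frac1{\sqrt6}\cdot\frac8{27}\cdot\Big(-\frac{\sqrt3}4\Big)=-\frac{\sqrt2}{27}.
$$

Evaluating (8) on their normalized sum gives $\mu\ge2/(27\sqrt6)$. With (4) and (14), this yields

$$
E_c\le\lim_{k\to\infty}E_{\rm crit}\le547\,E_c. \tag{18}
$$

Schwenk [20] proved that, for any fixed rooted tree, the proportion of unlabeled trees on $N$ vertices that contain it as a limb tends to one. A limb is a vertex together with some of its branches. It follows that almost all trees with identical lines are resonant and satisfy (18).

**Long lines.** If the network grows with the coupling, no exact resonance needs to be assumed.

**Proposition 2.** *Fix $M,\beta,\alpha$ and $\eta>0$. Consider a line of $N=mn$ generators with identical susceptances $b_e=n^4\beta^2/M$. There are kicks with $|\dot\theta_i(0)|\le(2+\eta)\omega_c$ for every $i$ such that $J/J_{\rm lin}\to\infty$ as $n\to\infty$, uniformly in the integer $m\ge1$.*

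The proof is in the Appendix. The result also holds for rectangular grids with this side length, since rows that receive the same kick exchange no power.

## V. Conclusions

We have determined the strong coupling limit of the price of synchrony for unloaded lossy networks of identical generators. For transient events and finite horizons the result covers every such network, and resonance decides whether the linear formula survives. In steady state the formula fails for almost all admittances on every topology with at least three generators. The invariance found in [1] also has a consequence for stability. Reinforcement does not reduce the losses, so in a resonant network it cannot raise the stability margin without bound.

The results concern the classical swing model. In particular, the running state of Theorem 3 lies outside the range in which a real grid would remain connected, and we do not claim that it is reached quickly. It shows that the $H^2$ norm does not describe the stationary regime of the nonlinear model. We have not determined the fate of typical trajectories after the averaged flow blows up, nor the steady state when adjacent degrees coincide. Loaded networks, voltage dynamics and damper windings remain to be treated.

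## Appendix

### Proof of Theorem 2

We use scaled time and again write $T$ for the horizon. Equation (6) acquires the term $\varsigma\,\Pi\,dW$, where $W$ is a standard Brownian motion and $\varsigma^2=\sigma^2/(\beta E_c)$.

*Convergence of paths.* The process $Z=e^{-\mathbf j\Omega t/\varepsilon}z$ satisfies

$$
Z(t)=\int_0^te^{-\mathbf j\Omega s/\varepsilon}(F+\mathcal R)(e^{\mathbf j\Omega s/\varepsilon}Z)\,ds+B_\varepsilon(t),\qquad B_\varepsilon(t)=\varsigma\int_0^te^{-\mathbf j\Omega s/\varepsilon}\Pi\,dW .
$$

The Gaussian processes $B_\varepsilon$ are tight, since $\mathbb E|B_\varepsilon(t)-B_\varepsilon(s)|^4\le K|t-s|^2$. Their covariances converge to those of $B$, which is $\varsigma/\sqrt2$ times a standard Brownian motion in $X+\mathbf jX$. Along any sequence $\varepsilon\to0$, Skorokhod's representation theorem lets us assume that $B_\varepsilon\to B$ uniformly, almost surely.

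Let $Y$ solve

$$
Y(t)=-\int_0^t\nabla\Phi(Y)\,ds+B(t)
$$

up to its explosion time $t_*$. Fix a sample path and $t_1\le T$ with $t_1<t_*$. By Lemma 1 and the Riemann–Lebesgue lemma,

$$
\sup_{t\le t_1}\Big|\int_0^t\big[e^{-\mathbf j\Omega s/\varepsilon}F(e^{\mathbf j\Omega s/\varepsilon}Y)+\nabla\Phi(Y)\big]ds\Big|\to0 .
$$

The rotated fields are uniformly Lipschitz on balls, and $\mathcal R\to0$ there. Gronwall's inequality gives $Z\to Y$ uniformly on $[0,t_1]$, so (12) applies.

*Resonant networks.* Choose a regular value $c\in(0,\mu/2)$ of $-C$ on the unit sphere of $X+\mathbf jX$. Consider the nonempty open set

$$
\mathcal O=\{y:\ |y|>R,\ -C(y)>c|y|^3\}.
$$

A suitable continuous forcing steers $Y$ along any prescribed smooth path from the origin. By continuous dependence on the forcing and the full support of Wiener measure, $Y(T/2)\in\mathcal O$ with positive probability. Independently, and with positive probability, $|B(t)-B(T/2)|\le1$ on $[T/2,T]$.

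On the intersection of these events, write $Y(t)-B(t)+B(T/2)=\rho\hat y$ with $|\hat y|=1$. This curve has derivative $-\frac13\nabla C(\rho\hat y)+O(\rho)$. With $\nabla_S$ denoting the gradient on the sphere,

$$
\dot\rho=-C(\hat y)\rho^2+O(\rho),\qquad -\frac d{dt}C(\hat y)=\frac\rho3|\nabla_SC(\hat y)|^2+O(1).
$$

For large $R$, the second expression is positive whenever $-C(\hat y)=c$ and $\rho\ge R$. The curve then stays in $\mathcal O$ and satisfies $\dot\rho\ge c\rho^2/2$. Taking also $R>4/(cT)$ shows that $t_*<T$ with positive probability.

Since $|\nabla\Phi(Y)|\le K(1+|Y|^2)$, explosion forces $\int_0^{t_*}|Y|^2dt=\infty$. Now (12) and Fatou's lemma give $\mathbb E\int_0^T\mathcal L\,dt\to\infty$.

*Nonresonant networks.* Here $Y$ is an Ornstein–Uhlenbeck process, and

$$
\mathbb E|Y(t)|^2=\varsigma^2(N-1)(1-e^{-t}).
$$

By (11) and (12), the stated limit follows once $\int_0^T\mathcal L\,dt$ is shown to be uniformly integrable.

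Let $\tau_\varepsilon$ be the first time that $|z|=\varepsilon^{-1/4}$. Up to this time, $|\tilde z|$ is comparable to $|z|$. By (10) and Itô's formula, the drift of $\tilde z$ is

$$
\frac{\mathbf j\Omega\tilde z}\varepsilon-\frac{\tilde z}2+O\big(\varepsilon(1+|z|)^3\big).
$$

The error term and the diffusion coefficient are uniformly bounded, and the rotation does not change $|\tilde z|$. Itô's formula and Gronwall's inequality therefore give

$$
\sup_{t\le T}\mathbb E|z(t\wedge\tau_\varepsilon)|^{16}\le K .
$$

In particular $\mathbb P(\tau_\varepsilon\le T)\le K\varepsilon^4$. By the two bounds in (11),

$$
\mathbb E\,\mathcal L(t)^2\le K+K\varepsilon^{-4}\,\mathbb P(\tau_\varepsilon\le T)\le K\qquad(t\le T).
$$

This proves uniform integrability. ∎

### Proof of Theorem 3

Use scaled time, and put $\kappa=\varepsilon^{-2}$ and $\xi=\dot\theta/\kappa+\alpha d$. Let $\mathbf e_i$ be the coordinate vectors. For a line $e=ij$, define the zero-mean periodic function

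$$
f_e(x)=a_e\big[(\alpha\cos x-\sin x)\mathbf e_i+(\alpha\cos x+\sin x)\mathbf e_j\big].
$$

Then (1) becomes

$$
d\xi=\Big(-\xi+\sum_ef_e(\theta_e)\Big)dt+\frac s\kappa dW,\qquad \dot\theta_e=\kappa\Delta_e,\quad \Delta_e=\xi_i-\xi_j-\alpha(d_i-d_j), \tag{19}
$$

where $s=\sigma M^{1/2}\beta^{-3/2}$. Put $\Lambda=\kappa^2/s^2$, which tends to infinity uniformly over $\sigma\le\sigma_0$.

Fix constants satisfying

$$
0<\delta\le\frac\alpha8\min_{e=ij}|d_i-d_j|,\qquad R\ge3\delta+1+\sum_e\|f_e\|_\infty,\qquad Re^{-t_0}\le\delta,
$$

and let $\mathcal B=\{|\xi|\le2\delta\}$. We show that entering $\mathcal B$ is much more likely than leaving it.

*Tails.* By variation of constants, $\xi(t)$ is the sum of $e^{-t}\xi(0)$, a term of norm at most $\sum_e\|f_e\|_\infty$, and a centered Gaussian vector with covariance at most $I/(2\Lambda)$. Stationary distributions therefore exist, by the Krylov–Bogolyubov theorem. Letting $t\to\infty$ shows that every stationary distribution $\pi$ satisfies

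$$
\pi(|\xi|>R)\le Ke^{-c_0\Lambda},\qquad \mathbb E_\pi|\xi|\le K, \tag{20}
$$

with $c_0>0$.

*A modified process.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. For $0<\eta<\delta$, replace $f_e$ in (19) by $(1-\chi(\Delta_e/\eta))f_e$. This removes the oscillating force on a line whenever its endpoint frequencies are close. Denote the original and modified laws by $\mathbb P$ and $\mathbb Q$.

Let $G_e$ be a periodic antiderivative of $f_e$, and put $\psi(x)=(1-\chi(x/\eta))/x$. The function $\psi$ and its first two derivatives are bounded. Define

$$
\tilde\xi=\xi-\frac1\kappa\sum_eG_e(\theta_e)\psi(\Delta_e).
$$

Under $\mathbb Q$, differentiating the $G_e$ cancels the remaining line forces. While $\xi$ is bounded, Itô's formula gives

$$
d\tilde\xi=\big(-\tilde\xi+O_\eta(\kappa^{-1})\big)dt+\frac s\kappa\big(I+O_\eta(\kappa^{-1})\big)dW .
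$$

Let $\gamma\in\{\eta,\delta\}$, and stop when $|\xi(t)-e^{-t}\xi(0)|$ reaches $\gamma$. Variation of constants and the exponential martingale inequality show that, for $|\xi(0)|\le R$ and $\kappa\ge\kappa_0(\eta)$,

$$
\mathbb Q\Big(\sup_{t\le t_0}|\xi(t)-e^{-t}\xi(0)|\ge\gamma\Big)\le2Ne^{-c_1\gamma^2\Lambda}. \tag{21}
$$

The constant $c_1>0$ is independent of $\eta$, because the diffusion matrix has norm at most $2s/\kappa$ for large $\kappa$.

*Leaving $\mathcal B$.* On $\{|\xi|\le4\delta\}$ we have $|\Delta_e|>\delta$ for all $e$, so the two processes have the same coefficients there. A path that starts in $\mathcal B$ and stays within $\delta$ of $e^{-t}\xi(0)$ remains in this set and lies in $\mathcal B$ at time $t_0$. Hence, from any state in $\mathcal B$,

$$
\mathbb P(\xi(t_0)\notin\mathcal B)\le2Ne^{-c_1\delta^2\Lambda}. \tag{22}
$$

*Entering $\mathcal B$.* Start from any state with $|\xi(0)|\le R$. Let $\mathcal A$ be the event that $\xi(t)$ stays at distance less than $\eta$ from $e^{-t}\xi(0)$ on $[0,t_0]$. On $\mathcal A$ we have $\xi(t_0)\in\mathcal B$, and (21) gives $\mathbb Q(\mathcal A)\ge1/2$ for large $\kappa$.

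Let $\Delta_e^0$ be the value of $\Delta_e$ along $e^{-t}\xi(0)$. It is monotone and satisfies

$$
\dot\Delta_e^0=-\Delta_e^0-\alpha(d_i-d_j).
$$

It therefore crosses $[-3\eta,3\eta]$ at speed at least $5\delta$. Stop at $t_0$, or earlier if the deviation reaches $\eta$. Before stopping, line $e$ is modified only when $|\Delta_e^0|\le3\eta$, hence for a time at most $6\eta/(5\delta)$. The squared difference of the two drifts thus has integral at most $K_1\eta$, with $K_1$ independent of $\eta$.

By Girsanov's theorem, the stopped likelihood ratio is $D=d\mathbb P/d\mathbb Q=e^{H-[H]/2}$, where $H$ is a $\mathbb Q$-martingale with quadratic variation $[H]\le K_1\eta\Lambda$. Thus $\mathbb E_{\mathbb Q}D^{-1}\le e^{K_1\eta\Lambda}$. The Cauchy–Schwarz inequality gives $\mathbb Q(\mathcal A)^2\le\mathbb P(\mathcal A)\,\mathbb E_{\mathbb Q}D^{-1}$, so

$$
\mathbb P(\xi(t_0)\in\mathcal B)\ge\tfrac14e^{-K_1\eta\Lambda}. \tag{23}
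$$

*Balance.* In stationarity, moving from $\mathcal B^c$ to $\mathcal B$ over time $t_0$ has the same probability as moving from $\mathcal B$ to $\mathcal B^c$. By (20), (22) and (23),

$$
\pi(\mathcal B^c)\le8Ne^{-(c_1\delta^2-K_1\eta)\Lambda}+Ke^{-c_0\Lambda}.
$$

Choose $\eta$ with $K_1\eta<c_1\delta^2$. Then $\pi(\mathcal B^c)\to0$. Since $\delta$ may be arbitrarily small, $\xi\to0$ in probability, which is the assertion about frequencies.

Finally, apply Itô's formula to $\kappa^{-1}\psi(\Delta_e)\sin\theta_e$ and take stationary expectations. With (20), this gives

$$
\mathbb E_\pi\big[(1-\chi(\Delta_e/\eta))\cos\theta_e\big]=O(\kappa^{-1}).
$$

The factor $\chi(\Delta_e/\eta)$ vanishes on $\mathcal B$, so $\mathbb E_\pi\cos\theta_e\to0$. All estimates are uniform in $\sigma\le\sigma_0$, and (17) follows. ∎

### Proof of Proposition 2

A bar denotes the mean over $x\in\mathbb R/2\pi\mathbb Z$. Choose a smooth, even, zero-mean function $f_0$ with $|f_0|\le2+\eta$. We require that it attains its minimum on an interval and that

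$$
-\overline{f_0^3}>2\,\overline{f_0^2}.
$$

A smoothed narrow rectangular dip of depth $2+\eta$, on a small positive background, has these properties.

*The amplitude equation.* Let $f$ solve

$$
\partial_tf=-\tfrac12f-\tfrac14\big(f^2-\overline{f^2}\big),\qquad f(0)=f_0, \tag{24}
$$

on its maximal interval $[0,t_*)$. The solution has zero mean and remains smooth as long as it is bounded. Put $A=\overline{f^2}$ and $S=-\overline{f^3}/A$. The Cauchy–Schwarz inequality gives $\overline{f^4}-A^2\ge S^2A$. Differentiating $S$ with (24) then yields

$$
\dot S\ge\tfrac14S(S-2).
$$

Since $S(0)>2$ and $S\le\|f\|_\infty$, we have $t_*<\infty$.

We claim that $\int_0^{t_*}A\,dt=\infty$. Suppose not. Then $\partial_tf\le(1+A)/4$ bounds $f$ from above, so $\nu=-\min f$ is unbounded. All points obey the same scalar equation, so the minimum is always attained on the original interval. This gives $A\ge c_2\nu^2$ for some $c_2>0$, and also $\dot\nu\le\nu^2/4$. The latter forces $\int_0^{t_*}\nu^2dt=\infty$, a contradiction.

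*Approximation.* Use the kick $u_j=f_0(x_j)$, where $x_j=(j-\frac12)\pi/n$. By reflection symmetry and periodicity, the solution on the line consists of copies of half of the solution on a ring of $2n$ generators. The ratio $J/J_{\rm lin}$ is the same for both, so we work on the ring.

Here $\varepsilon=n^{-2}$. Fix $t_1<t_*$, and put $c=\pi/(n\varepsilon)=\pi n$. Let $G$ be the zero-mean antiderivative of $f$ in $x$. Write $f_\pm=f(t,x\pm ct)$ and $G_\pm=G(t,x\pm ct)$, and define

$$
\vartheta=\frac{G_+-G_-}{2c}-\frac{G_+G_-}{8c^2}.
$$

Direct differentiation gives, uniformly on $[0,t_1]$ and up to errors $O(1/c)$,

$$
\vartheta_t=\frac{f_++f_-}2,\qquad c\vartheta_x=\frac{f_+-f_-}2,\qquad \vartheta_{tt}-c^2\vartheta_{xx}=(\partial_tf)_++(\partial_tf)_-+\frac{f_+f_-}2 .
$$

By (24),

$$
\vartheta_{tt}-c^2\vartheta_{xx}+\vartheta_t+c^2\vartheta_x^2=\tfrac12A+O(1/c).
$$

Replacing the spatial derivatives by the differences in (5) adds an error $O(c/n^2)$, and $\Pi$ removes the term $A/2$. Hence the projections $(q^a,v^a)$ of $\big(\vartheta(t,x_j)/\varepsilon,\ \vartheta_t(t,x_j)\big)$ satisfy (5) with an error $O(1/n)$ in each entry.

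Define

$$
\mathcal D^2=|v-v^a|^2+(q-q^a)\cdot L(q-q^a).
$$

Initially $\mathcal D=O(n^{-1/2})$. While $\mathcal D\le1$, the differences of $q$ across lines are bounded uniformly in $n$. Consequently $|\Gamma(q)-\Gamma(q^a)|\le K\mathcal D$, and the entries of $\mathcal R$ are $O(\varepsilon)$. The terms of order $1/\varepsilon$ cancel when $\mathcal D^2$ is differentiated, which leaves

$$
\dot{\mathcal D}\le K\mathcal D+Kn^{-1/2}.
$$

Thus $\mathcal D=O(n^{-1/2})$ on $[0,t_1]$. It follows that

$$
\frac{\mathcal L}{2n}=A-\overline{f_+f_-}+o(1),\qquad \frac{|\Pi u|^2}{2n}\to A(0).
$$

Since $f$ has zero mean, the time integral of $\overline{f_+f_-}$ tends to zero by the Riemann–Lebesgue lemma. By (11),

$$
\liminf_{n\to\infty}\frac J{J_{\rm lin}}\ge\frac1{A(0)}\int_0^{t_1}A\,dt .
$$

Letting $t_1\uparrow t_*$ completes the proof. ∎

## References

[1] B. Bamieh and D. F. Gayme, "The price of synchrony: Resistive losses due to phase synchronization in power networks," arXiv:1209.6579, 2012.

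[2] E. Tegling, B. Bamieh and D. F. Gayme, "The price of synchrony: Evaluating the resistive losses in synchronizing power networks," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[3] M. Siami and N. Motee, "Fundamental limits and tradeoffs on disturbance propagation in large-scale dynamical networks," arXiv:1403.1494, 2014.

[4] E. Tegling, D. F. Gayme and H. Sandberg, "Performance metrics for droop-controlled microgrids with variable voltage dynamics," arXiv:1601.08023, 2016.

[5] H. Flamme, E. Tegling and H. Sandberg, "Performance limitations of distributed integral control in power networks under noisy measurements," arXiv:1709.08893, 2017.

[6] H.-D. Chiang, "Study of the existence of energy functions for power systems with losses," *IEEE Trans. Circuits Syst.*, vol. 36, 1989.

[7] F. Dörfler and F. Bullo, "Synchronization and transient stability in power networks and nonuniform Kuramoto oscillators," *SIAM J. Control Optim.*, vol. 50, 2012.

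[8] T. L. Vu and K. Turitsyn, "Synchronization stability of lossy and uncertain power grids," *Proc. American Control Conf.*, 2015.

[9] A. Gholami and X. A. Sun, "The impact of damping in second-order dynamical systems with applications to power grid stability," arXiv:2010.06662, 2020.

[10] F. Hellmann, P. Schultz, P. Jaros, R. Levchenko, T. Kapitaniak, J. Kurths and Y. Maistrenko, "Network-induced multistability: Lossy coupling and exotic solitary states," arXiv:1811.11518, 2018.

[11] J. C. Jain and S. Jalan, "Multiple hysteresis widths in inertial Kuramoto model," arXiv:2606.14452, 2026.

[12] J. J. Sanchez-Gasca et al., "Inclusion of higher order terms for small-signal (modal) analysis," *IEEE Trans. Power Syst.*, vol. 20, 2005.

[13] B. Coppi, M. N. Rosenbluth and R. N. Sudan, "Nonlinear interactions of positive and negative energy modes in rarefied plasmas (I)," *Ann. Phys.*, vol. 55, 1969.

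[14] L. G. Khazin and E. E. Shnol, *Stability of Critical Equilibrium States*. Manchester University Press, 1991.

[15] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed. Springer, 2007.

[16] S. Klainerman, "Global existence for nonlinear wave equations," *Comm. Pure Appl. Math.*, vol. 33, 1980.

[17] H. Risken, *The Fokker–Planck Equation*, 2nd ed. Springer, 1989.

[18] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[19] J. L. Willems and J. C. Willems, "The application of Lyapunov methods to the computation of transient stability regions for multimachine power systems," *IEEE Trans. Power App. Syst.*, vol. PAS-89, 1970.

[20] A. J. Schwenk, "Almost all trees are cospectral," in *New Directions in the Theory of Graphs*. Academic Press, 1973.
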